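# Causal Inference (C-inf) — *exact* optimal error of noisy counterfactuals in the linear regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

Capponi and Stojnic located the rank at which nuclear norm minimization stops recovering a missing block of a noiseless matrix with independent Haar singular vectors. We keep their statistical model, add Gaussian noise, allow an arbitrary bounded spectrum and staggered adoption, and ask what the best of all estimators can achieve. When the treated cells form a vanishing fraction of the panel, we determine the minimum mean squared error exactly, at every noise level. It is given by an $S$-transform built from the Ledoit–Péché shrinkage of the panel's spectrum and evaluated at the time of treatment. A polynomial time estimator attains it without knowing the rank, the spectrum or the noise level. The posterior law of a counterfactual is asymptotically Gaussian around this estimator. When the treated cells form a positive fraction of a low rank panel whose nonzero spectrum has no atoms, we determine the exact optimal noise sensitivity of staggered designs. For a square block with relative rank $\beta$ and relative treatment time $\eta$, it equals $\eta^2/(\eta-\beta)^2-1$ if $\beta<\eta$ and is infinite otherwise.

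**Index Terms: Causal inference; Synthetic control; Matrix completion; Free probability; Bayes risk.**

## 1 Introduction

In a panel study some units receive a treatment at some point in time. Measuring its effect requires the counterfactual outcomes that those units would have had without it. Athey et al. [4] cast this task as matrix completion with a structured mask, and identified two classical approaches with two shapes of mask. Synthetic control [5] has few treated units, which may stay treated for a long time. Unconfoundedness has many treated units and few treated periods. Staggered adoption contains both.

Most guarantees for such masks assume a small number of strong factors [6, 7, 8]. Capponi and Stojnic [1, 2] studied the *linear regime*, in which the rank is proportional to the size of the panel. Using free probability theory (FPT), they found the exact phase transition (PT) of nuclear norm ($\ell_1^*$) minimization for a noiseless matrix with a missing block. In [3] they computed its worst case error for approximately low rank matrices. In [1] they take $\ell_1^*$ as the benchmark among polynomial methods, and name noise and other adoption patterns as the next steps. The underlying question is how accurately counterfactuals can be estimated in this regime by any method, and whether an efficient method achieves that accuracy.

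We answer this question in the asymmetric scenario of [1], in two complementary regimes.

- **Any noise level, vanishing treated fraction** (Theorems 2 and 3). This covers the synthetic control and the unconfoundedness designs. One scalar equation gives the optimal error, and an explicit estimator attains it. The same estimator gives asymptotically exact intervals for individual treatment effects. No low rankness, spectral gap or smoothness of the spectrum is assumed.
- **Positive treated fraction, small noise** (Theorem 4). This covers the block of [1]. We obtain the optimal noise sensitivity of staggered designs in closed form. It stays finite well beyond the $\ell_1^*$ PT.

Exact Bayes risks in the linear regime have been obtained for denoising a fully observed matrix [9, 10, 11], and for random measurements that obey a central limit theorem [12]. A causal mask is of neither type. For finite rank, optimal linear prediction with missing data is treated in [13].

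Several of our ingredients are known. The shrinkage function is that of Ledoit and Péché [14], whose Bayesian meaning for covariance estimation is discussed in [15]. We estimate it by the sample splitting of [16, 17] and analyze the estimate through Hyvärinen's score matching identity [18]. Lemma 3 is a form of the optimality of spectral denoisers [9, 10, 11], for which we give a short proof. The main new step is to show that the score of the panel is asymptotically *linear* in any one row. This is what makes a linear prediction optimal among all estimators.

## 2 Causal inference mathematical setup

The outcomes of $N$ units over $T$ periods, in the absence of treatment, form the matrix
$$Y=X+\sigma Z\in\mathbb R^{N\times T}.$$
Here $\sigma>0$, and $Z$ has independent standard normal entries and is independent of $X$. We write $\|\cdot\|$ for the operator or Euclidean norm, and ESD for empirical spectral distribution. The following is assumed throughout.

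**Assumption A (typical asymmetric scenario).**

1. $O_1XO_2$ has the same law as $X$ for all orthogonal $O_1,O_2$. Equivalently, the two singular bases are Haar distributed, and independent of each other and of the singular values.
2. As $T\to\infty$, $N/T\to\gamma\in(0,\infty)$, and the ESD of $XX^\top/T$ converges in probability to a nonrandom law $\mu_X$.
3. For some $\kappa$ and all $p\ge1$, $\limsup_T\mathbb E(\|X\|/\sqrt T)^p\le\kappa^p$.

This allows exactly low rank, approximately low rank and full rank signals. It includes the Gaussian factor model with a linear number of factors.

A *staggered design* is a nonrandom sequence $T\ge T_1\ge\dots\ge T_N$, where unit $i$ is treated after period $T_i$. The set of treated cells is
$$\mathcal T=\{(i,t):t>T_i\}\neq\emptyset .$$
Let $N_t$ be the number of units that are untreated in period $t$. Put $T_{\min}=\min_iT_i$ and $N_{\min}=\min_tN_t$. We assume $T_{\min}\ge\eta_0T$ and $N_{\min}\ge\eta_0N$ for a fixed $\eta_0>0$.

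The mask $M$ is $0$ on $\mathcal T$ and $1$ elsewhere, and one observes $M\circ Y$. For an estimator $\hat X$ based on $M\circ Y$ set
$$\mathbf{MSE}(\hat X)=\frac1{|\mathcal T|}\sum_{(i,t)\in\mathcal T}\mathbb E(\hat X_{it}-X_{it})^2,\qquad \mathbf{MMSE}=\inf_{\hat X}\mathbf{MSE}(\hat X).$$
The infimum is over all measurable estimators, including those that know $\sigma$ and the law of $X$. The noise on $\mathcal T$ is independent of $(X,M\circ Y)$, so
$$\mathbb E(\hat X_{it}-Y_{it})^2=\mathbb E(\hat X_{it}-X_{it})^2+\sigma^2,\qquad (i,t)\in\mathcal T.\tag{1}$$

The block mask $M^{(l)}$ of [1] has $N=T=n$ and $\mathcal T=\{(i,t):i>l,\ t>l\}$. We recall the following result for comparison only.

**Theorem 1** ([1], $\ell_1^*$ phase transition). *Let $\sigma=0$, $M=M^{(l)}$, $l/n\to\eta\ge1/2$ and $\operatorname{rank}(X)/n\to\beta$. The PT for exact recovery by $\ell_1^*$ minimization is at $\beta=1-2\sqrt{\eta(1-\eta)}$.*

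## 3 Optimal C-inf: the error formula and the estimator

Set $W=YY^\top/T$ and $S=Y^\top Y/T$. By [19], the ESD of $W$ converges in probability to a law $\mu$. Its transform $G(z)=\int(z-x)^{-1}d\mu(x)$ satisfies, for $\operatorname{Im}z>0$,
$$G=b\int\frac{d\mu_X(u)}{\omega-u},\qquad b=1-\gamma\sigma^2G,\qquad \omega=zb^2-\sigma^2(1-\gamma)b.\tag{2}$$
The ESD of $S$ converges to $\nu=\gamma\mu+(1-\gamma)\delta_0$. Define
$$\psi(x)=\gamma x\,|G(x+i0)|^2\quad(x>0),\qquad \psi(0)=(1-\gamma)\int\frac{d\mu(x)}x\quad(\text{if }\gamma<1).\tag{3}$$
Up to normalization, $1/\psi$ is the Ledoit–Péché shrinkage function. Lemma 2 shows that $\psi$ is defined, with $0<\psi\le\sigma^{-2}$, $\nu$-almost everywhere. For $\eta\in(0,1]$, let $v(\eta)$ be the positive root of
$$\boxed{\ \int\frac{1-v\,\psi(x)}{\eta+(1-\eta)\,v\,\psi(x)}\,d\nu(x)=0.\ }\tag{4}$$
The left side is continuous in $(\eta,v)$. It decreases strictly in $v$, from $1/\eta$ to negative values. Hence the root is unique and continuous in $\eta$. We write $v^*$ for the same function computed from the transposed panel $Y^\top$. If $\gamma=1$, then $v^*=v$.

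Next we define the estimator for one treated unit. Let $y_1,\dots,y_N$ be the rows of $Y$, viewed as column vectors. Suppose that $y=y_N$ is hidden on a set $J$ of periods and that everything else is observed. Put $h=\lfloor\sqrt N\rfloor$ and $r=h+1$.

> **Shrinkage synthetic control.**
>
> 1. Let $Y_0$ consist of the first $N-r$ rows, and let $S_0=Y_0^\top Y_0/T$. Choose an orthonormal eigenbasis $w_1,\dots,w_T$ of $S_0$ uniformly at random.
> 2. Use the remaining $h$ control rows to form
> $$\hat\psi_a=\Big(\frac1h\sum_{i=N-h}^{N-1}(w_a^\top y_i)^2\Big)^{-1},\qquad K=\sum_{a=1}^T\hat\psi_aw_aw_a^\top .$$
> 3. Output
> $$D=(K_{JJ})^{-1},\qquad \hat y_J=-D\,K_{JJ^c}\,y_{J^c}.\tag{5}$$

This takes $O(T^3)$ operations and uses only the data.

## 4 Analysis of the optimal error – typical asymmetric scenario

### 4.1 Preliminaries

Assumption A3 also holds for $Y$, with a larger $\kappa$. So $\|W\|$ has bounded moments, and it is bounded by a constant with probability tending to one. Consequently $\mu$ has compact support, and $N^{-1}\operatorname{tr}W^j\to m_j:=\int x^jd\mu$ in every $L^p$.

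#### 4.1.1 Basics of FPT – compressions of invariant matrices

Call a random symmetric $n\times n$ matrix $A$ *invariant* if $OAO^\top$ has the law of $A$ for every orthogonal $O$. Let $I$ be a nonrandom index set. We use three standard facts.

**(F1)** If $A$ is invariant and $n\ge2$, then
$$\mathbb E\Big[\big\|A_{II}-\tfrac{\operatorname{tr}A}{n}\mathrm{Id}\big\|_F^2\ \Big|\ \text{spectrum of }A\Big]\le\frac{2|I|^2\operatorname{tr}A^2}{n^2}.$$
Indeed, given the spectrum, a diagonal entry has variance at most $2\operatorname{tr}A^2/(n(n+2))$. An off-diagonal entry has mean square at most $\operatorname{tr}A^2/(n(n-1))$.

**(F2)** Let $\Pi$ be an invariant projection of rank $d$, and let $|I|\le d-\delta n$ with $\delta>0$ fixed. As $n\to\infty$, every moment of $\|(\Pi_{II})^{-1}\|$ stays bounded, and this norm is bounded by a constant outside an event of exponentially small probability. Moreover,
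$$\mathbb E\operatorname{tr}(\Pi_{II})^{-1}=|I|+\frac{|I|(n-d)}{d-|I|-1}.\tag{6}$$
To see this, let $\Gamma$ be a standard Gaussian $n\times|I|$ matrix, and let $\Gamma_1$ be its first $d$ rows. Then $\Pi_{II}$ has the law of $(\Gamma^\top\Gamma)^{-1/2}\Gamma_1^\top\Gamma_1(\Gamma^\top\Gamma)^{-1/2}$. The mean of an inverse Wishart matrix gives (6). The norm of the inverse is at most $\|\Gamma\|^2\|\Gamma_1^\dagger\|^2$. Gaussian concentration controls $\|\Gamma\|$, and for $u\ge1$ we have [20, Prop. 10.4]
$$\mathbb P\Big(\|\Gamma_1^\dagger\|\ge \frac{u\,\mathrm e\sqrt d}{d-|I|+1}\Big)\le u^{-(d-|I|+1)} .$$

**(F3)** For a law $\pi$ on $(0,\infty)$ and $z\in(-1,0)$, the $S$-transform is $\mathcal S_\pi(z)=\frac{1+z}zu$, where $u<0$ solves $\int\frac{ux}{1-ux}d\pi(x)=z$. Letting $u\to-\infty$ shows that $\mathcal S_\pi(-1^+)=\int x^{-1}d\pi$.

Suppose that $A\succeq0$ is invariant, that its ESD converges in probability to a compactly supported law $\pi$, and that $|I|/n\to s\in(0,1)$. Then the ESD of $A_{II}$ converges in probability to a law $\pi_s$. If $\pi(\{0\})=0$, then
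$$\mathcal S_{\pi_s}(z)=\mathcal S_\pi(sz).$$
This is asymptotic freeness of $A$ and a coordinate projection, together with multiplicativity of the $S$-transform [21, 22]. No norm bound is needed, because truncating $o(n)$ eigenvalues changes neither limit.

#### 4.1.2 The score

Let $p_Y$ be the density of $Y$. The score of the panel is
$$\Xi=-\nabla\log p_Y(Y)=\sigma^{-1}\mathbb E[Z\mid Y]=\sigma^{-2}\big(Y-\mathbb E[X\mid Y]\big).$$
Let $\xi$ and $z$ be the last rows of $\Xi$ and $Z$, and put $\Phi_T=T^{-1}\mathbb E\|\xi\|^2\le\sigma^{-2}$.

Let $A$ be a symmetric matrix with finite fourth moments that is determined by $y_1,\dots,y_{N-1}$ and the basis $(w_a)$. Then $z$ is independent of $(X,A)$, so $\mathbb E\,\xi^\top Ay=\sigma^{-1}\mathbb E\,z^\top Ay=\mathbb E\operatorname{tr}A$. This gives
$$\mathbb E\|\xi-Ay\|^2=T\Phi_T-\mathbb E\big[2\operatorname{tr}A-\|Ay\|^2\big].\tag{7}$$
The same independence gives
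$$\mathbb E\|Ay\|^2\ge\sigma^2\,\mathbb E\|A\|_F^2.\tag{8}$$

### 4.2 The spectral measure of one row

Define a linear map $L$ on polynomials by $Lx^\ell=\sum_{j=0}^\ell m_jx^{\ell-j}$. It is a bijection, since $m_0=1$.

**Lemma 1.** *For every polynomial $\phi$, $\ T^{-1}\mathbb E\|\phi(S)y-(L\phi)(S_0)y\|^2\to0$.*

*Proof.* Let $Y_1$ be the last $r$ rows of $Y$, and let $W_j$ be the corresponding $r\times r$ block of $W^j$. We have $S=S_0+Y_1^\top Y_1/T$ and $Y_1S^\ell Y_1^\top/T=W_{\ell+1}$. Hence $Y_1S^{\ell+1}=Y_1S^\ell S_0+W_{\ell+1}Y_1$, and by induction
$$Y_1S^\ell=\sum_{j=0}^\ell W_jY_1S_0^{\ell-j}.$$
The matrix $W^j$ is invariant, $\|S_0\|\le\|W\|$, and $\|Y_1\|^2\le T\|W\|$. By (F1),
$$\frac1{rT}\mathbb E\|(W_j-m_j\mathrm{Id})Y_1S_0^{\ell-j}\|_F^2\le\mathbb E\Big[\|W\|^{2(\ell-j)+1}\Big(\frac{4r}N\|W\|^{2j}+2\Big(\frac{\operatorname{tr}W^j}N-m_j\Big)^2\Big)\Big]\to0 .$$
Thus $(rT)^{-1}\mathbb E\|Y_1\phi(S)-Y_1(L\phi)(S_0)\|_F^2\to0$. The $r$ rows of this difference are identically distributed, which proves the claim. ∎

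Let $\rho_T$ be the measure defined by $\int f\,d\rho_T=T^{-1}\mathbb E\,y^\top f(S_0)y$.

**Lemma 2.** *The measures $\rho_T$ converge, weakly and in moments, to a compactly supported measure $\rho\ge\sigma^2\nu$. The density $d\nu/d\rho$ is given by (3), $\nu$-almost everywhere. The limiting law of the $\min(N,T)$ singular values of $Y/\sqrt T$ has no atoms.*

*Proof.* We have $T^{-1}y^\top S^\ell y=(W^{\ell+1})_{NN}$, whose mean tends to $m_{\ell+1}$. By Lemma 1,
$$\int Lx^\ell\,d\rho_T\to m_{\ell+1}.$$
So all moments of $\rho_T$ converge. The $\ell$th moment is at most $\mathbb E\|W\|^{\ell+1}$, so the limits are the moments of a compactly supported measure $\rho$, and $\rho_T\to\rho$ weakly. Multiplying the limiting identity by $z^{-\ell-2}$ and summing over $\ell$ gives $GG_\rho=G-1/z$, where $G_\rho$ is the transform of $\rho$. That is,
$$G_\rho(z)=1-\frac1{zG(z)}.\tag{9}$$

Since $S-S_0$ has rank at most $r=o(T)$, the ESD of $S_0$ tends to $\nu$. Applying (8) to $A=f(S_0)$, with $f$ bounded and continuous, gives $\rho\ge\sigma^2\nu$.

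Let $d\tilde\mu=x\,d\mu=\gamma^{-1}x\,d\nu$. Its transform is $G_{\tilde\mu}=zG-1$, so (9) gives
$$\operatorname{Im}G_{\tilde\mu}(z)=|zG(z)|^2\operatorname{Im}G_\rho(z).\tag{10}$$
The measure $\tilde\mu$ is at most a constant multiple of $\rho$. By (10), $zG$ is therefore bounded on the upper half plane. So $\tilde\mu$ has a bounded density, and $\nu$ is absolutely continuous on $(0,\infty)$. Taking boundary values in (10), the Lebesgue densities satisfy $\tilde\mu'(x)=x^2|G(x+i0)|^2\rho'(x)$ almost everywhere. This is (3) for $x>0$.

By (9), $\rho(\{0\})=\lim_{z\uparrow0}zG_\rho(z)=1/\int x^{-1}d\mu$. If $\mu$ has an atom at $0$, then $\rho$ has none, and so $\nu$ has none. Combined with $\nu(\{0\})=\gamma\mu(\{0\})+1-\gamma$, this shows that $\mu(\{0\})=0$ when $\gamma\le1$ and that $\nu(\{0\})=0$ when $\gamma\ge1$. The formula for $\psi(0)$ and the last claim follow. ∎

From now on $\psi$ denotes $d\nu/d\rho$, so that it is defined $\rho$-almost everywhere. Put
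$$\Phi=\int\psi\,d\nu=\int\psi^2d\rho,$$
and let $\pi$ be the law of $\psi$ under $\nu$. It is concentrated on $(0,\sigma^{-2}]$.

### 4.3 The score is asymptotically linear in one row

A priori, the score could depend on the fine spacing of the singular values of $Y$. Convexity rules this out.

**Lemma 3.** *For every $\epsilon>0$ there is a nonrandom polynomial $\phi$ such that*
$$\limsup_T\ (NT)^{-1}\,\mathbb E\|\Xi-Y\phi(S)\|_F^2\le\epsilon .$$

*Proof.* It suffices to prove the statement for $\bar X=\mathbb E[X\mid Y]$ in place of $\Xi$.

*i) Monotonicity.* The map $Y\mapsto\bar X$ is the gradient of
$$\sigma^2\log\mathbb E_X\exp\big(\sigma^{-2}(\langle X,Y\rangle-\|X\|_F^2/2)\big).$$
This function is convex, and it is unchanged by $Y\mapsto O_1YO_2$. We use the usual structure of such functions [23].

Write $Y=\sqrt T\sum_as_au_a\tilde u_a^\top$. The $\min(N,T)$ values $s_a$ are almost surely distinct and positive. Reflecting both $u_a$ and $\tilde u_a$ fixes $Y$, and hence fixes $\bar X$. It follows that $\bar X=\sqrt T\sum_a\theta_au_a\tilde u_a^\top$ for some numbers $\theta_a$.

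Exchanging $s_a$ and $s_{a'}$ exchanges $\theta_a$ and $\theta_{a'}$. Monotonicity of the gradient of a convex function then gives
$$(\theta_a-\theta_{a'})(s_a-s_{a'})\ge0 .$$
Also $|\theta_a|\le\mathbb E[\|X\|/\sqrt T\mid Y]$, which obeys the moment bounds in A3. So there is a constant $C_0$ such that, with probability tending to one, all $s_a$ and all $|\theta_a|$ are at most $C_0$.

*ii) A random polynomial of fixed degree.* Let $\lambda$ be the limiting law of the $s_a$. It has no atoms by Lemma 2, so we can cut $[0,C_0]$ into $\ell$ intervals of $\lambda$-mass $1/\ell$.

By monotonicity, the oscillations of $\theta$ over these intervals add up to at most $2C_0$. Hence $\theta_a$ differs from a step function of $s_a$ by at most $4C_0^2/\ell+o_{\mathbb P}(1)$ in mean square over $a$. The step function is constant on each interval and bounded by $C_0$.

Odd polynomials are dense in $L^2(\lambda)$, because $\lambda(\{0\})=0$. Approximate each of the $\ell$ interval indicators by an odd polynomial, within $\ell^{-2}$ in norm. The corresponding empirical distances converge to the distances in $L^2(\lambda)$. Taking $\ell$ large, we obtain a fixed degree $d$ such that, with probability tending to one,
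$$\min_{\deg\phi\le d}(NT)^{-1}\|\bar X-Y\phi(S)\|_F^2\le\epsilon.\tag{11}$$

*iii) The coefficients converge.* The Gram matrix of the least squares problem (11) has entries $(NT)^{-1}\langle YS^i,YS^j\rangle\to m_{i+j+1}$. The limit is nonsingular, since $\mu$ has infinite support.

The right side of the normal equations has entries $\mathbb E[(NT)^{-1}\langle X,YS^j\rangle\mid Y]$. As $X=Y-\sigma Z$, it is enough to show that $(NT)^{-1}\langle Z,YS^j\rangle$ converges in $L^1$ to a constant.

The gradient of $\langle Z,YS^j\rangle$ with respect to $Z$ has mean squared Frobenius norm $O(T^2)$. By the Gaussian Poincaré inequality, $\langle Z,YS^j\rangle$ is within $O(T)$ of its conditional mean given $X$, in $L^2$. Gaussian integration by parts shows that this conditional mean is
$$\sigma\,\mathbb E\Big[\sum_{i=0}^j\operatorname{tr}W^i\operatorname{tr}S^{j-i}+j\operatorname{tr}S^j\ \Big|\ X\Big].$$
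After division by $NT$, it converges in $L^1$ to a constant.

So the minimizer in (11) converges in probability to a nonrandom $\phi$. For this $\phi$ the normalized error is at most $\epsilon+o_{\mathbb P}(1)$, and it is uniformly integrable by A3. ∎

**Lemma 4.** *We have $\Phi_T\to\Phi$, and for every polynomial $q$,*
$$T^{-1}\mathbb E\|\xi-q(S_0)y\|^2\to\|q-\psi\|^2_{L^2(\rho)}.\tag{12}$$
*The vector $e=Ky-\xi$ satisfies $\max_t\mathbb E|e_t|^3\to0$. The matrix $K$ is invariant, its ESD converges in probability to $\pi$, and $T^{-1}\mathbb E\operatorname{tr}K^2$ is bounded.*

*Proof.* By (7) and Lemma 2,
$$T^{-1}\mathbb E\|\xi-q(S_0)y\|^2=\Phi_T-2\int q\,d\nu+\int q^2d\rho+o(1)=\Phi_T-\Phi+\|q-\psi\|_{L^2(\rho)}^2+o(1).$$
The left side is nonnegative, and polynomials are dense in $L^2(\rho)$. So $\liminf\Phi_T\ge\Phi$.

Now take $\phi$ from Lemma 3 and $q=L\phi$. The rows of $\Xi-Y\phi(S)$ are identically distributed, so by Lemma 1 the left side is at most $\epsilon+o(1)$. Hence $\limsup\Phi_T\le\Phi$. This proves $\Phi_T\to\Phi$ and (12).

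Given $Y_0$ and the basis, the vector $(w_a^\top y_i)_{i>N-r}\in\mathbb R^r$ is spherically symmetric. Write $rR_a$ for its squared length, and write $(w_a^\top y)^2=rR_aB_a$. Then $B_a$ has the $\mathrm{Beta}(\frac12,\frac h2)$ law and is independent of $Y_0$, the basis and $R_a$. Moreover,
$$\hat\psi_a=\frac h{rR_a(1-B_a)},\qquad \mathbb E\frac1{1-B_a}=\frac{h-1}{h-2},\qquad \mathbb E\frac{B_a}{(1-B_a)^2}=\frac{h-1}{(h-2)(h-4)}.$$
Therefore
$$\mathbb E\big[2\hat\psi_a-\hat\psi_a^2(w_a^\top y)^2\big]=c_h\,\mathbb ER_a^{-1},\qquad c_h=\frac{h(h-1)(h-8)}{(h+1)(h-2)(h-4)}\to1 .$$
Let $q_a$ be the eigenvalue of $q(S_0)$ at $w_a$. Since $\mathbb EB_a=1/r$,
$$\mathbb E\big[2q_a-q_a^2(w_a^\top y)^2\big]=\mathbb E[2q_a-q_a^2R_a]\le\mathbb ER_a^{-1}.$$
Summing over $a$ and using (7) with $A=K$ gives
$$T^{-1}\mathbb E\|e\|^2\le\Phi_T-c_h\big(\Phi-\|q-\psi\|^2_{L^2(\rho)}+o(1)\big).$$
As $q$ is arbitrary, $T^{-1}\mathbb E\|e\|^2\to0$. The construction is equivariant under $Y\mapsto YO$. So $K$ is invariant, and $e$ and $Ky$ are spherically symmetric. In particular $\mathbb Ee_t^2\to0$.

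Given $X$, $Y_0$ and the basis, the variables $h/(\sigma^2\hat\psi_a)$ are independent noncentral $\chi^2_h$ variables, each stochastically larger than a central one. So the $\hat\psi_a$ are almost surely distinct, and each of their moments stays bounded. The variable $\hat\psi_a(w_a^\top y)^2=hB_a/(1-B_a)$ has the $F(1,h)$ law, whose moments also stay bounded. Hence
$$\mathbb E(Ky)_t^4\le3T^{-2}\,\mathbb E\|Ky\|^4\le3T^{-1}\sum_a\mathbb E\,\hat\psi_a^4(w_a^\top y)^4=O(1).$$
Also $\mathbb E\xi_t^4\le3\sigma^{-4}$. Interpolating between the second and fourth moments gives $\mathbb E|e_t|^3\to0$.

Finally, (8) and (12) give
$$\limsup_T\ \sigma^2T^{-1}\mathbb E\|K-q(S_0)\|_F^2\le\|q-\psi\|^2_{L^2(\rho)}.$$
The two matrices share an eigenbasis, and the ESD of $q(S_0)$ tends to the law of $q$ under $\nu$. Letting $q\to\psi$ in $L^2(\rho)$, and hence in $L^2(\nu)$, shows that the ESD of $K$ tends to $\pi$. ∎

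### 4.4 The role of the treatment time

**Lemma 5.** *Let $1\le|J|\le(1-\eta_0)T$ and $1-|J|/T\to\eta$. Then every moment of $\|D\|$ stays bounded, and $D_{tt}\to v(\eta)$ in $L^1$ for $t\in J$. If $\eta<1$, then $v(\eta)=\mathcal S_\pi(\eta-1)$.*

*Proof.* We have $\operatorname{tr}K^{-1}=h^{-1}\sum_{i=N-h}^{N-1}\|y_i\|^2\le\|Y\|^2$. Put $g=\lfloor\eta_0T/2\rfloor$. All but the $g$ smallest eigenvalues of $K$ are then at least $g/\|Y\|^2$. So $K\succeq g\|Y\|^{-2}\Pi$, where $\Pi$ is an invariant projection of rank $T-g$. By (F2), $\|D\|$ has bounded moments, and it is bounded by a constant with probability tending to one. It remains to prove convergence in probability.

Suppose $\eta=1$. Lemma 4 gives $T^{-1}\operatorname{tr}K\to\Phi$, and (F1) then gives $|J|^{-1}\|K_{JJ}-\Phi\,\mathrm{Id}\|_F^2\to0$ in probability. With the bounds on $\|D\|$, we get $|J|^{-1}\mathbb E\|D-\Phi^{-1}\mathrm{Id}\|_F^2\to0$. The diagonal entries of $D$ are identically distributed, so $D_{tt}\to1/\Phi=v(1)$.

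Suppose $\eta<1$. By (F3) and the bound on $\|D\|$,
$$|J|^{-1}\operatorname{tr}D\to\int x^{-1}d\pi_{1-\eta}=\mathcal S_\pi(\eta-1).$$
The matrix $D$ is invariant and $|J|\to\infty$. By (F1), $D_{tt}$ has the same limit.

By definition, $\mathcal S_\pi(\eta-1)=\eta\theta/(1-\eta)$, where $\theta>0$ solves $\int(1+\theta\psi)^{-1}d\nu=\eta$. Substituting $\theta=(1-\eta)v/\eta$ gives
$$\int\frac{d\nu}{\eta+(1-\eta)v\psi}=1,\tag{13}$$
which is equivalent to (4). ∎

### 4.5 The exact optimal error

We first treat one unit. Let $\mathcal F$ be the $\sigma$-field generated by the basis $(w_a)$ and all entries of $Y$ other than $y_J$.

**Theorem 2** (optimal error – one treated unit). *Let $1\le|J|\le(1-\eta_0)T$ and $\eta=1-|J|/T$. Uniformly in $J$ and in $t\in J$, the estimator (5) satisfies*

1. $\mathbb E\big(\hat y_t-\mathbb E[y_t\mid\mathcal F]\big)^2\to0$;
2. $\mathbb E(\hat y_t-y_t)^2=v(\eta)+o(1)$ *and* $\mathbb E|D_{tt}-v(\eta)|\to0$;
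3. $\mathbb E\,d_{TV}\big(\mathrm{Law}(y_t\mid\mathcal F),\ \mathcal N(\hat y_t,D_{tt})\big)\to0$.

*In particular, the minimum mean squared error for $X_{Nt}$ is $v(\eta)-\sigma^2+o(1)$, and $\hat y_t$ attains it.*

*Proof.* It suffices to consider an arbitrary sequence of pairs $(J,t)$ along which $\eta$ converges. By (5), $(Ky)_J=K_{JJ}(y_J-\hat y_J)$. Hence
$$\Delta:=y_t-\hat y_t=(D\xi_J)_t+\zeta,\qquad\zeta:=(De_J)_t.\tag{14}$$
The periods in $J$ are exchangeable. Hölder's inequality and Lemmas 4 and 5 therefore give
$$\mathbb E\zeta^2=|J|^{-1}\mathbb E\|De_J\|^2\le(\mathbb E\|D\|^6)^{1/3}(\mathbb E|e_t|^3)^{2/3}\to0 .$$

The noise $z_J$ is independent of $(X,\mathcal F)$, so $\mathbb E[\xi_J\mid\mathcal F]=\sigma^{-1}\mathbb E[z_J\mid\mathcal F]=0$. Since $D$ is $\mathcal F$-measurable, $\mathbb E[\Delta\mid\mathcal F]=\mathbb E[\zeta\mid\mathcal F]$. This proves 1.

The same independence gives
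$$\mathbb E\,\Delta(D\xi_J)_t=\sigma^{-1}\mathbb E\,\Delta(Dz_J)_t=\mathbb ED_{tt}.$$
By (14), $\mathbb E\Delta^2$ is bounded, and $\mathbb E\Delta^2=\mathbb ED_{tt}+\mathbb E\Delta\zeta$. With Lemma 5, this proves 2.

For 3 we use Stein's bound [24, Thm. 3.3.1]. It states that
$$d_{TV}(V,\mathcal N(0,1))\le\sup_f|\mathbb E[Vf(V)-f'(V)]|,$$
where $f$ ranges over absolutely continuous functions with $|f|\le2$ and $|f'|\le2$. Apply it conditionally on $\mathcal F$ to $V=\Delta/\sqrt{D_{tt}}$. Gaussian integration by parts in $z_J$ gives
$$D_{tt}^{-1/2}\,\mathbb E[f(V)(D\xi_J)_t\mid\mathcal F]=\mathbb E[f'(V)\mid\mathcal F].$$
By (14), the distance in 3 is then at most $2D_{tt}^{-1/2}\mathbb E[|\zeta|\mid\mathcal F]$. This tends to zero in probability, and the distance is at most one, which proves 3. The last claim follows from 1, 2 and (1). ∎

Observing more entries cannot increase the optimal error, so Theorem 2 shows that $v$ is nonincreasing. It also shows that $v(1)=v^*(1)$, because both describe a single hidden cell. We can now establish the main result.

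**Theorem 3** (optimal error – staggered adoption). *Let Assumption A hold, fix any $\sigma>0$, and consider any staggered designs with $|\mathcal T|=o(NT)$. Put*
$$v_{it}=\max\{v(T_i/T),\ v^*(N_t/N)\}.$$
*Then*
$$\boxed{\ \mathbf{MMSE}=\frac1{|\mathcal T|}\sum_{(i,t)\in\mathcal T}v_{it}-\sigma^2+o(1).\ }\tag{15}$$
*There is a polynomial time estimator $\hat X$, which uses neither $\sigma$ nor the law of $X$, with $\mathbf{MSE}(\hat X)=\mathbf{MMSE}+o(1)$. For all but $o(|\mathcal T|)$ treated cells, the expected total variation distance between the posterior law of $Y_{it}$ and $\mathcal N(\hat X_{it},v_{it})$ tends to zero uniformly.*

*Proof.* Let $\delta=(|\mathcal T|/NT)^{1/3}\to0$. Call a period $t$ *light* if $N_t\ge(1-\delta)N$, and a unit $i$ *light* if $T_i\ge(1-\delta)T$. At most $\delta^2T$ periods and at most $\delta^2N$ units are not light. So at most $\delta^4NT=\delta|\mathcal T|$ cells have neither coordinate light. On those cells set $\hat X_{it}=0$. Since $\mathbb EX_{it}^2$ and $v_{it}$ are bounded, these cells contribute $o(1)$.

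Let $(i,t)\in\mathcal T$ with $t$ light. Form the subpanel whose columns are the light periods, and whose rows are the first $\lceil(1-\delta)N\rceil$ units together with unit $i$. Only its last row has hidden entries. It arises by deleting $o(T)$ rows and columns, so it satisfies Assumption A with the same $\gamma$ and $\mu_X$. Define $\hat X_{it}$ by applying (5) to it. Theorem 2 gives
$$\mathbb E(\hat X_{it}-Y_{it})^2=v(T_i/T)+o(1).$$

For the lower bound, reveal all of $Y$ except the treated cells of unit $i$. Let $\mathcal F'$ be the resulting $\sigma$-field, enlarged by the randomness used in $\hat X$. Theorem 2, applied to the full panel, shows that the optimal error for $Y_{it}$ given $\mathcal F'$ is also $v(T_i/T)+o(1)$. Both estimates are uniform in $(i,t)$. Moreover,
$$v^*(N_t/N)=v(1)+o(1)\le v(T_i/T)+o(1),$$
so $v_{it}=v(T_i/T)+o(1)$.

If $i$ is light and $t$ is not, apply the same argument to $Y^\top$. Averaging over the cells and using (1) proves (15) and the optimality of $\hat X$.

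Finally, the two errors above agree up to $o(1)$, so $\mathbb E(\hat X_{it}-\mathbb E[Y_{it}\mid\mathcal F'])^2\to0$. By Theorem 2, the law of $Y_{it}$ given $\mathcal F'$ is therefore within $o(1)$ of $\mathcal N(\hat X_{it},v_{it})$ in expected total variation. This Gaussian law does not depend on the additionally revealed entries. Averaging over them, and using convexity of the distance, proves the last claim. ∎

In a treated cell one sees $Y_{it}+\tau_{it}$, where $\tau_{it}$ is the treatment effect. For the cells covered by the last claim, the interval centered at $(Y_{it}+\tau_{it})-\hat X_{it}$ with half-width $1.96\sqrt{v_{it}}$ therefore has asymptotic coverage $95\%$ for $\tau_{it}$. By Theorem 2, $v_{it}$ may be replaced by the corresponding diagonal entry of $D$.

For larger treated sets, the same argument gives bounds.

**Corollary 1** (bounds for designs of any size). *Suppose $N_{\min}/N$ converges. Let $v_0$ be the function (4) for the subpanel of never treated units. Uniformly over $(i,t)\in\mathcal T$,*
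$$v_{it}-o(1)\le\mathbb E\big(Y_{it}-\mathbb E[Y_{it}\mid M\circ Y]\big)^2\le v_0(T_i/T)+o(1).$$

*Proof.* For the lower bound, reveal everything outside row $i$, or everything outside column $t$, and use Theorem 2. For the upper bound, apply Theorem 2 to the never treated units together with unit $i$. This subpanel satisfies Assumption A by (F3). ∎

## 5 Large treated sets – the noise sensitivity phase transition

We return to the geometry of [1], in which a positive fraction of the cells is treated. Following [25, 26], we study the *noise sensitivity* $\mathbf{MMSE}/\sigma^2$, here in the limit of small noise. We let $T\to\infty$ first and $\sigma\to0$ afterwards. In this section the constants $c,C>0$ depend on neither $T$ nor $\sigma$.

**Assumption B.** The matrix $X$ has rank $k$, with $k/T\to\beta>0$. With probability at least $1-\mathrm e^{-cT}$, its nonzero singular values lie in $[c\sqrt T,C\sqrt T]$. The law $\mu_X$ has no atom in $(0,\infty)$.

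**Lemma 6.** *Under Assumptions A and B, for every $c_1>0$, the $\nu$-essential supremum of $\sigma^2\psi$ over $[c_1,\infty)$ tends to zero as $\sigma\to0$.*

*Proof.* By Lemma 2, for $\nu$-almost every $x\ge c_1$ the value $G=G(x+i0)$ exists and satisfies $\operatorname{Im}G<0$ and $|G|\le C/\sigma$. In (2) we then have $b=1+O(\sigma)$ and $\omega=x+O(\sigma)$. For small $\sigma$,
$$\operatorname{Im}\omega=-\gamma\sigma^2\big(2x\operatorname{Re}b-\sigma^2(1-\gamma)\big)\operatorname{Im}G>0,$$
so (2) extends to $z=x$. Since $\operatorname{Im}(G/b)=\operatorname{Im}G/|b|^2$, dividing (2) by $b$ and taking imaginary parts gives
$$\int\frac{d\mu_X(u)}{|\omega-u|^2}=\frac1{\gamma\sigma^2|b|^2\big(2x\operatorname{Re}b-\sigma^2(1-\gamma)\big)}\le\frac C{\sigma^2}.$$
Split the integral in (2) according to whether $|\omega-u|\le\sqrt\sigma$. The Cauchy–Schwarz inequality on the near part yields
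$$\sigma|G|\le C\sqrt\sigma+C\,\mu_X\big([x-2\sqrt\sigma,\ x+2\sqrt\sigma]\big)^{1/2}.$$
This tends to zero uniformly in $x\ge c_1$, because $\mu_X$ has no positive atom. The support of $\nu$ is bounded uniformly in $\sigma\le1$, so (3) finishes the proof. ∎

Let $P$ and $Q$ be the projections onto the orthogonal complements of the column and row spaces of $X$. They are independent and invariant. Let $A_{\mathcal T}$ denote a matrix $A$ with its entries outside $\mathcal T$ set to zero. On matrices supported on $\mathcal T$, define $\mathcal H(A)=(PAQ)_{\mathcal T}$. We consider designs for which, with a fixed $\delta>0$,
$$|\mathcal T|\ge\delta NT,\qquad N_{\min}\ge k+\delta N,\qquad T_{\min}\ge k+\delta T.\tag{16}$$

**Lemma 7.** *Under (16), $\ |\mathcal T|^{-1}\mathbb E\operatorname{tr}\mathcal H^{-1}=\Lambda(\mathcal T)+O(1/T)$, where*
$$\Lambda(\mathcal T)=\frac1{|\mathcal T|}\sum_{(i,t)\in\mathcal T}\Big(1+\frac{k(N-k)}{(i-k)^2}\Big)\Big(1+\frac{k(T-k)}{(t-k)^2}\Big).$$

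*Proof.* Apply the Gram–Schmidt process for the form $P$ to the coordinate vectors with indices $N,N-1,\dots,N_{\min}+1$, in this order. It produces $P$-orthonormal vectors $f_i$, with $f_i$ supported on $\{i,\dots,N\}$. In the same way, obtain $Q$-orthonormal vectors $g_t$ supported on $\{t,\dots,T\}$.

Adoption is irreversible, so $f_ig_t^\top$ is supported on $\mathcal T$ whenever $(i,t)\in\mathcal T$. These $|\mathcal T|$ matrices are $\mathcal H$-orthonormal, and so they form a basis. Hence
$$\operatorname{tr}\mathcal H^{-1}=\sum_{(i,t)\in\mathcal T}\|f_i\|^2\|g_t\|^2 .$$
Likewise $\sum_{i'\ge i}\|f_{i'}\|^2=\operatorname{tr}(P_{II})^{-1}$ for $I=\{i,\dots,N\}$. Taking differences in (6) gives
$$\mathbb E\|f_i\|^2=1+\frac{k(N-k-1)}{(i-k-1)(i-k-2)},$$
and similarly for $g_t$. Independence of $P$ and $Q$ completes the proof. ∎

The estimator of this section uses $k$. As in [6], it starts from the two fully observed blocks. Let $\hat P$ project onto the complement of the top $k$ left singular vectors of the first $T_{\min}$ columns of $Y$. Let $\hat Q$ project onto the complement of the top $k$ right singular vectors of the first $N_{\min}$ rows. Then take one linear least squares step,
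$$\tilde X=\operatorname*{argmin}_{A=A_{\mathcal T}}\ \|\hat P(M\circ Y+A)\hat Q\|_F.\tag{17}$$
Let $\hat{\mathcal H}(A)=(\hat PA\hat Q)_{\mathcal T}$. If $\hat{\mathcal H}$ has an eigenvalue below $1/T$, output zero instead.

**Theorem 4** (optimal noise sensitivity – staggered adoption). *Under Assumptions A and B and condition (16),*
$$\boxed{\ \lim_{\sigma\to0}\ \limsup_{T\to\infty}\ \Big|\frac{\mathbf{MMSE}}{\sigma^2}-\big(\Lambda(\mathcal T)-1\big)\Big|=0.\ }\tag{18}$$
*The same holds with $\mathbf{MSE}(\tilde X)$ in place of $\mathbf{MMSE}$.*

*Proof.* Write $A\approx A'$ if $\lim_{\sigma\to0}\limsup_T(NT)^{-1}\mathbb E\|A-A'\|_F^2=0$. This relation is preserved by conditional expectation.

*i) A good event.* Let $I=\{i>N_{\min}\}$ and $J=\{t>T_{\min}\}$. By (F2), outside an event of exponentially small probability, the bounds of Assumption B hold together with
$$\|Z\|\le C\sqrt T,\qquad P_{II}\succeq c\,\mathrm{Id},\qquad Q_{JJ}\succeq c\,\mathrm{Id}.$$
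For fixed $\sigma$, all matrices below have polynomially bounded fourth moments. So the exceptional event does not affect the relation $\approx$.

On the good event $\mathcal H\succeq c^2\,\mathrm{Id}$, since $\mathcal H$ is a compression of $P_{II}\otimes Q_{JJ}$. If $U$ is an orthonormal basis of the column space of $X$, then $\lambda_{\min}(P_{II})=s_{\min}(U_{I^c})^2$. So the first $N_{\min}$ rows of $X$ have $k$th singular value at least a constant times $\sqrt T$. The same holds for the first $T_{\min}$ columns.

By Wedin's theorem [27], adding $E$ to a rank $k$ matrix with least nonzero singular value $s\ge2\|E\|$ moves its top $k$ singular projections by at most $2\|E\|/s$. Hence, for small $\sigma$,
$$\|\hat P-P\|+\|\hat Q-Q\|+\|\hat{\mathcal H}-\mathcal H\|\le C\sigma .$$
Since $\hat PX\hat Q=(\hat P-P)X(\hat Q-Q)$ has Frobenius norm $O(\sigma^2T)$,
$$\sigma^{-1}\hat PY\hat Q\approx\hat PZ\hat Q\approx PZQ.\tag{19}$$

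*ii) The error of $\tilde X$.* The normal equations of (17) give $Y_{\mathcal T}-\tilde X=\hat{\mathcal H}^{-1}(\hat PY\hat Q)_{\mathcal T}$. By (19),
$$\sigma^{-1}(Y_{\mathcal T}-\tilde X)\approx\mathcal H^{-1}(PZQ)_{\mathcal T}.\tag{20}$$
Given $X$, the matrix $(PZQ)_{\mathcal T}$ is centered Gaussian with covariance $\mathcal H$. So the right side of (20) has mean squared norm $\mathbb E\operatorname{tr}\mathcal H^{-1}$. Lemma 7 and (1) now prove (18) for $\tilde X$.

*iii) The score at small noise.* Let $\bar Z=\mathbb E[Z\mid Y]=\sigma\Xi$. For large $T$, the matrix $Y_0$ contains the first $N_{\min}$ rows. So there is $c_1>0$ such that, on the good event and for small $\sigma$, the spectral projection $\Pi$ of $S_0$ for $[c_1,\infty)$ satisfies $\|\Pi-(\mathrm{Id}-Q)\|\le C\sigma$.

Apply (12) and Lemma 2, and let $q\to\psi$ in $L^2(\rho)$. This gives
$$\limsup_T\frac{\sigma^2}T\,\mathbb E\|\Pi\xi\|^2\le\sigma^2\int_{[c_1,\infty)}\psi^2d\rho=\sigma^2\int_{[c_1,\infty)}\psi\,d\nu .$$
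The right side tends to zero by Lemma 6. The rows of $\bar Z(\mathrm{Id}-Q)$ are identically distributed, so $\bar Z(\mathrm{Id}-Q)\approx0$. By transposition, $(\mathrm{Id}-P)\bar Z\approx0$.

The matrices $\hat P$, $\hat Q$ and $\hat PY\hat Q$ are functions of $Y$. With (19), we obtain
$$\bar Z\approx P\bar ZQ\approx\hat P\bar Z\hat Q=\mathbb E[\hat PZ\hat Q\mid Y]\approx\sigma^{-1}\hat PY\hat Q\approx PZQ.\tag{21}$$

*iv) Optimality.* Let $\mathcal G=\hat{\mathcal H}^{-1}$ if $\hat{\mathcal H}\succeq\frac12c^2\,\mathrm{Id}$, and let $\mathcal G=0$ otherwise. This is a bounded function of $M\circ Y$. By (20) and (21),
$$\sigma^{-1}(Y_{\mathcal T}-\tilde X)\approx\mathcal G\,\bar Z_{\mathcal T}.$$
Now $\mathbb E[\bar Z_{\mathcal T}\mid M\circ Y]=\mathbb E[Z_{\mathcal T}\mid M\circ Y]=0$. Taking conditional expectations gives
$$\sigma^{-1}\big(\mathbb E[X_{\mathcal T}\mid M\circ Y]-\tilde X\big)\approx0 .$$
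So $\tilde X$ and the posterior mean have the same noise sensitivity. ∎

The following corollary gives the result in the $(\beta,\eta)$ representation of [1].

**Corollary 2** (optimal phase transition – block C-inf). *Let $N=T=n$, $M=M^{(l)}$ and $l/n\to\eta\in(0,1)$, and let Assumptions A and B hold. As $\sigma\to0$, both $\liminf_n\mathbf{MMSE}/\sigma^2$ and $\limsup_n\mathbf{MMSE}/\sigma^2$ converge to*
$$\boxed{\ \frac{\eta^2}{(\eta-\beta)^2}-1\ \text{ if }\beta<\eta,\qquad+\infty\ \text{ if }\beta\ge\eta .\ }$$

*Proof.* For $\beta<\eta$, use Theorem 4 and
$$\frac1{1-\eta}\int_\eta^1\Big(1+\frac{\beta(1-\beta)}{(u-\beta)^2}\Big)du=\frac\eta{\eta-\beta}.$$

For $\beta\ge\eta$, Corollary 1 gives $\liminf_n\mathbf{MMSE}\ge v(\eta)-\sigma^2$. Suppose that $v(\eta)\le C\sigma^2$ along a sequence $\sigma\to0$. For small $c_1$ and $\sigma$, Weyl's inequality gives $\nu([c_1,\infty))=\beta$. By Lemma 6 and the bound $\psi\le\sigma^{-2}$, the lower limit of the left side of (13) is at least
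$$\frac\beta\eta+\frac{1-\beta}{\eta+(1-\eta)C}>1 .$$
This contradicts (13). ∎

Without noise, recovery for $\beta<\eta$ already follows from a Schur complement. Corollary 2 gives the exact cost of noise throughout that range. For example, at $\eta=0.9$ the $\ell_1^*$ PT of Theorem 1 is at $\beta=0.4$. At that point the optimal error per cell is $2.24\,\sigma^2$ to leading order, and it remains of order $\sigma^2$ for every $\beta<0.9$.

## 6 Conclusion

We have determined the best achievable counterfactual error in the typical asymmetric scenario of [1]. When the treated fraction vanishes, it is given by (4) and (15), for every bounded spectrum and every noise level. An efficient estimator attains it and supplies asymptotically exact intervals. When the treated fraction is positive, (18) gives the optimal error to leading order in the noise, and the optimal PT of the block design is $\beta=\eta$.

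One regime is not resolved. If the treated fraction and the noise level are both fixed and positive, we have only the bounds of Corollary 1. Our proofs also rely on Gaussian noise, on Haar singular vectors, and on a design chosen independently of the outcomes.
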